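\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fl}{\mathfrak{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The consensus problem for infinitely many agents with local average random interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the opinion model of Gianfelice and Scola \cite{GS}, each agent moves to a weighted average of the opinions it hears, and each directed channel is open with a probability $p$ that depends on the distance between the two opinions one step earlier. We place the agents on a connected graph of bounded degree, with weights bounded away from zero, and take $p$ non-increasing with $1-p(s)=O(s)$.

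For strictly positive $p$ we prove three results. Any two agents come to agree, in probability and from every initial state, if and only if the weighted graph has no non-constant bounded harmonic function. On infinite Cayley graphs with invariant weights, $\Z^d$ included, i.i.d. initial data lead almost surely to consensus at a deterministic value. On finite graphs the worst-case consensus time has the order of the mixing time of the random walk.

When $p$ may vanish and the weights are symmetric, we bound the total expected interaction energy per agent independently of the size of the system. On Cayley graphs with invariant weights and initial law, it follows that two neighbours almost surely either agree in the limit or eventually stop communicating.
\end{abstract}

\tableofcontents

\bigskip

\begin{description}
\item[AMS subject classification:] {\small 91D30, 60K35, 60J10, 31C20.}
\item[Keywords and phrases:] {\small Opinion dynamics, consensus, bounded confidence, infinite graphs, Liouville property, mixing time.}
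\end{description}

\section{Introduction, notations and results}

A basic question about a model of opinion exchange is whether local compromise produces agreement in an infinite population. For continuous opinions the answer is known mainly for two kinds of models. In the first, the choice of who listens to whom ignores the opinions, so that the dynamics is linear and dual to a random walk. Consensus from i.i.d. opinions has been proved in this way for the asynchronous DeGroot dynamics \cite{EPP1} and for the averaging process \cite{GV}, \cite{EPP2}. In the second, the interactions depend on the opinions, but each of them conserves their sum. This is the case of the Deffuant model, whose analysis on $\Z$ and $\Z^d$ rests on that conservation law \cite{La}, \cite{Ha}, \cite{HH}.

Krause's local average rule \cite{Kr} is neither linear nor conservative. In the random version introduced by Gianfelice and Scola \cite{GS}, the channels are moreover not reciprocal, and they react to the opinions with a lag of one step. These authors prove consensus for finite systems in which any two agents can hear a common agent, and they study the mean-field limit. They also take up the system of infinitely many agents with finite neighbourhoods, but their result for it assumes that only finitely many confidence weights are non-zero.

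Other work on rules of this type is mostly confined to finite systems. Touri and Langbort \cite{TL} prove almost sure convergence for finite systems whose random interactions are balanced in the mean. Polynomial bounds are known for Krause's deterministic rule on a finite network \cite{BS}, while the energy bounds for general reciprocal averaging are exponential in the number of agents \cite{CK}. On infinite graphs, Li \cite{Li} obtains consensus for the deterministic rule on regular graphs in which adjacent vertices share more than two thirds of their closed neighbourhoods, when all neighbours start within the confidence bound. To our knowledge, consensus for the model of \cite{GS} was not known even on $\Z$.

In this paper we solve the consensus problem for this model on every graph of bounded degree, for weights bounded away from zero and a connection probability that is positive and Lipschitz at zero. Consensus holds from every initial state exactly when the weighted graph has the Liouville property, whatever the connection probability. Harmonic functions play a similar role for the voter model \cite{HL}, but there the link is duality, which is not available here. We also treat random initial opinions, the rate of convergence on finite graphs and, for symmetric weights, bounded confidence.

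The proofs treat the model as a heat equation with an error that is quadratic in the gradient. Two devices come from the theory of such equations: an exponential change of unknown \cite{LU} and Widman's hole-filling argument \cite{Wi}. Kendall's Liouville theorem for harmonic maps \cite{Ke} is a geometric relative of our criterion. In finite averaging systems, weights exponential in the rank of an agent were used in \cite{HT}, \cite{TL}, \cite{CK}. The main new step, Proposition \ref{key}, controls the channels that stay closed across a large difference of opinion, where the error is not small. It uses the lag of the model.

\subsection{Notations}

We write $x\wedge y$ for the minimum and $x^+$ for the positive part. Functions act on vectors coordinatewise. For a measure $\mu$ and a function $f$ on a countable set we put $\mu[f]:=\sum_v\mu(v)f_v$. The total variation distance between probability measures is $\|\mu-\nu\|:=\sup_{0\le f\le1}|\mu[f]-\nu[f]|$. The \emph{oscillation} of a function on a finite set is its maximum minus its minimum.

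\subsubsection{Graphs}

Throughout, $G=(V,E)$ is a connected undirected graph, finite or countable, with at least two vertices and with degrees at most $\Delta$. We write $u\sim v$ for adjacent vertices, $B_k(v)$ for the ball of radius $k$ around $v$, and $\Nb(v):=B_1(v)$. A \emph{channel} into $v$ is an ordered pair $(u,v)$ with $u\sim v$. When $G$ is a Cayley graph, \emph{invariant} and \emph{ergodic} refer to the translations of the group.

\subsection{Description of the model and results}

\subsubsection{Beliefs dynamics}

Fix $r_0>0$ and confidence weights $r_{u,v}\in[r_0,1]$ for $u\sim v$, with $r_{v,v}=1$. They are called \emph{symmetric} if $r_{u,v}=r_{v,u}$. At time $t$, agent $v$ holds a belief $X_v(t)\in[0,1]$, and the channel $(u,v)$ is either open, $\omega_{u,v}(t)=1$, or closed, $\omega_{u,v}(t)=0$. We set $\omega_{v,v}(t)=1$ and say that $v$ \emph{hears} $u$ if $\omega_{u,v}(t)=1$. The beliefs evolve by
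\begin{equation}
X(t+1)=A_tX(t),\qquad A_t(v,u):=\frac{r_{u,v}\,\omega_{u,v}(t)}{\sum_{w\in\Nb(v)}r_{w,v}\,\omega_{w,v}(t)},\quad u\in\Nb(v),
\end{equation}
the other entries of $A_t$ being zero. Let $P$ be the matrix obtained when all channels are open. With $a:=r_0/(\Delta+1)$, all non-zero entries of $A_t$ and $P$ are at least $a$, and $A_t\le a^{-1}P$ entrywise.

A function $f$ on $V$ is \emph{harmonic} if $Pf=f$. The weighted graph has the \emph{Liouville property} if every bounded harmonic function is constant.

\subsubsection{Communication channels dynamics}

Let $p:[0,1]\to[0,1]$ be non-increasing with $p(0)=1$. Let $U_{u,v}(t)$, $t\ge1$, be independent uniform variables on $(0,1)$, independent of the \emph{initial state} $(X(0),\omega(0))$. For $u\sim v$ set
\begin{equation}
\omega_{u,v}(t+1):=\one\{U_{u,v}(t+1)\le p(|X_u(t)-X_v(t)|)\}.
\end{equation}
This is the model of \cite{GS}, with weights vanishing off $E$. Let $\Fl_t$ be generated by the initial state and $U(1),\dots,U(t)$. Then $(X(t),\omega(t))$ is a Markov chain for this filtration, and $X(t+1)$ is $\Fl_t$-measurable.

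\begin{assumption}\label{lip}
There is $L\ge1$ such that $1-p(s)\le Ls$ for all $s\in[0,1]$.
\end{assumption}

\begin{assumption}\label{pos}
There is $q\in(0,1)$ such that $p(1)\ge q$.
\end{assumption}

Assumption \ref{lip} holds for every concave $p$ and for Krause's choice $p=\one_{[0,R]}$, $R>0$. If the initial beliefs lie in an interval of length $s_0$, then $p$ may be replaced by $p(\cdot\wedge s_0)$. Assumption \ref{pos} then reduces to the condition $p(s_0)>0$, which is also needed in \cite{GS}.

\subsubsection{Results for the infinite system}

\begin{theorem}\label{main}
Under Assumptions \ref{lip} and \ref{pos} the following are equivalent.
\begin{enumerate}
\item[(i)] The weighted graph has the Liouville property.
\item[(ii)] For all $u,v\in V$, $\E|X_u(t)-X_v(t)|\to0$ uniformly in the initial state.
\item[(iii)] For all $u,v\in V$ and every initial state, $X_u(t)-X_v(t)\to0$ in probability.
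\end{enumerate}
If $p$ is continuous, they are also equivalent to:
\begin{enumerate}
\item[(iv)] Under every stationary law of the chain, all beliefs are almost surely equal.
\end{enumerate}
\end{theorem}

With constant weights, for instance, consensus holds on all recurrent graphs, on $\Z^d$ and on all Cayley graphs of subexponential growth. It fails on regular trees of degree at least three, and on the lamplighter group over $\Z^3$, although this group is amenable (see \cite{KV}, \cite{LP}). Assumption \ref{lip} cannot be dropped, even on $\Z$ (Remark \ref{example}).

From an arbitrary initial state the individual beliefs need not converge, already for $p\equiv1$ on $\Z$. From homogeneous random data they do, with or without the Liouville property.

\begin{theorem}\label{random}
Let Assumptions \ref{lip} and \ref{pos} hold, and let $G$ be an infinite Cayley graph with invariant weights. Suppose that either
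\begin{enumerate}
\item[(a)] the initial data of the agents, each made of a belief and of the states of the incoming channels labelled by the generators, are i.i.d.; or
\item[(b)] the weights are symmetric and the initial law is invariant and ergodic.
\end{enumerate}
Then there is a deterministic $x^*\in[0,1]$ such that, almost surely, $X_v(t)\to x^*$ for every $v$. If all channels are initially open, then
\[
|x^*-\E X_v(0)|\le C\operatorname{Var}X_v(0),
\]
where $C$ depends only on $\Delta,r_0,L,q$. In case (a) with $G=\Z^d$, the consensus value of the same model on the torus $(\Z/N\Z)^d$ tends to $x^*$ in $L^2$ as $N\to\infty$.
\end{theorem}

\subsubsection{Results for the finite system}

For finite $G$ define the mixing time
\[
\tau:=\min\Big\{k:\ \max_{u,v}\|P^k(u,\cdot)-P^k(v,\cdot)\|\le\tfrac12\Big\}.
\]

\begin{theorem}\label{finite}
Let Assumptions \ref{lip} and \ref{pos} hold and let $G$ be finite. From any initial state the beliefs converge almost surely to a common random value $X^\infty$, and
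\[
\max_v\E|X_v(t)-X^\infty|\le Ce^{-ct/\tau},\qquad t\ge0.
\]
For each $t<\tau$ there is an initial state for which the left side is at least $c$. The constants $c,C>0$ depend only on $\Delta,r_0,L,q$.
\end{theorem}

\subsubsection{Results under bounded confidence}

We now allow $p$ to vanish, and put $R:=\sup\{s:p(s)>0\}$.

\begin{theorem}\label{bounded}
Let Assumption \ref{lip} hold and let the weights be symmetric. There is a constant $C$, depending only on $\Delta,r_0,L$, such that the energies
\[
\mathcal{E}_v:=\sum_{t\ge0}\sum_{u\sim v}\omega_{u,v}(t)\,(X_u(t)-X_v(t))^2
\]
satisfy the following bounds.
\begin{enumerate}
\item[(a)] If $G$ is finite, then $\sum_v\E\mathcal{E}_v\le C|V|$ for every initial state.
\item[(b)] If $G$ is a Cayley graph, and the weights and the initial law are invariant, then $\E\mathcal{E}_v\le C$.
\end{enumerate}
In both cases, almost surely, each pair $u\sim v$ satisfies one of two alternatives. Either $X_u(t)-X_v(t)\to0$, or $\liminf_t|X_u(t)-X_v(t)|\ge R$ and the two channels between $u$ and $v$ are open only finitely often.
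\end{theorem}

For infinite systems in which $p$ vanishes, we do not prove that the individual beliefs converge, and we do not decide which alternative occurs.

\section{Local evolution}

In Sections 2--4, Assumptions \ref{lip} and \ref{pos} are in force. The letters $c,C$ denote positive constants that depend only on $\Delta,r_0,L,q$ and may change from line to line.

\begin{lemma}\label{gap}
Let $(\alpha_i)$ be a probability vector with entries at least $a$. Let $(x_i)$ be real numbers with oscillation $h$ and mean $\bar x=\sum_i\alpha_ix_i$. For $\lambda>0$ put $M:=\max_ie^{\lambda x_i}$. Then $e^{\lambda\bar x}\le Me^{-a\lambda h}$ and
\[
\sum_i\alpha_ie^{\lambda x_i}-e^{\lambda\bar x}\ \ge\ aM(1-e^{-\lambda h/2})^2\ \ge\ \frac a9\,M\,(1\wedge\lambda h)^2.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\bar x\le\max_ix_i-ah$. For the second, assume $h>0$, and move a mass $a$ from each of the two extreme points to their midpoint. The mean is unchanged, while the average of the exponential decreases by $aM(1-e^{-\lambda h/2})^2$. Apply Jensen's inequality to the new distribution. Finally, $1-e^{-y/2}\ge(1\wedge y)/3$ for $y\ge0$.
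\end{proof}

The next lemma bounds the effect of modifying the walk $P$ on a set $Z$. The cost depends on the number of distinct vertices of $Z$ that are visited, and not on the number of visits. For a path $\gamma=(\gamma_0,\dots,\gamma_j)$, let $P(\gamma):=\prod_{i<j}P(\gamma_i,\gamma_{i+1})$ and let $z(\gamma)$ be the number of distinct vertices of $Z$ on $\gamma$.

\begin{lemma}\label{erase}
Let $Y_0=v,Y_1,\dots,Y_n$ be a possibly time-inhomogeneous Markov chain. Suppose that its transition probabilities are at most $a^{-1}P$, and equal those of $P$ whenever the chain is outside $Z$. Then, for $f\ge0$,
\[
\E f_{Y_n}\le\sum_{j=0}^n\ \sum_{\gamma=(v,\gamma_1,\dots,\gamma_j)}P(\gamma)\Big(\frac{n+1}{a}\Big)^{z(\gamma)}f_{\gamma_j}.
\]
\end{lemma}

\begin{proof}
We erase the loops based at vertices of $Z$. Put $s_0:=0$. Given $s_i$, let $\gamma_i:=Y_{s_i}$. Let $t_i:=s_i$ if $\gamma_i\notin Z$, and let $t_i$ be the last time at which $Y$ visits $\gamma_i$ otherwise. If $t_i=n$, stop and put $j:=i$. If not, put $s_{i+1}:=t_i+1$.

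Then $\gamma_j=Y_n$, and each vertex of $Z$ occurs at most once in $\gamma$. A given $\gamma$ is compatible with at most $(n+1)^{z(\gamma)}$ sequences $(t_i)$. For each of them the chain must step from $\gamma_i$ to $\gamma_{i+1}$ at time $t_i$, for all $i<j$. By the Markov property this has probability at most $a^{-z(\gamma)}P(\gamma)$.
\end{proof}

\subsection{The effect of closed channels}

Given a convex function $\varphi$, define
\begin{equation}\label{gxi}
g(t):=P\varphi(X(t))-\varphi(PX(t)),\qquad
\xi(t):=\big(\varphi(X(t+1))-\varphi(PX(t))\big)^+ .
\end{equation}
Both are non-negative, and
\begin{equation}\label{step}
\varphi(X(t+1))\le P\varphi(X(t))-g(t)+\xi(t).
\end{equation}
Here $g$ is the gain from averaging, and $\xi_v(t)$ is a loss that vanishes unless a channel into $v$ is closed at time $t$. For a steep exponential, the loss is paid for by gains made a fixed time earlier.

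\begin{proposition}\label{key}
There are an integer $K\ge2$ and a number $\lambda\ge1$, depending only on $\Delta,r_0,L,q$, such that for $\varphi(y)=e^{\lambda y}$ and all $t\ge0$,
\begin{equation}\label{keyineq}
\E[\xi(t+K)\,|\,\Fl_t]\le\tfrac14\,\bar g(t),\qquad\text{where}\quad\bar g(t):=\frac1{K+1}\sum_{j=0}^KP^jg(t).
\end{equation}
\end{proposition}

\begin{proof}
By the Markov property we may take $t=0$ and a deterministic initial state. We shall choose first $K$ and then $\lambda$. Constants written $C_K$ may depend on $K$, but no constant depends on $\lambda$.

Fix $v$, and put $F(t):=e^{\lambda X(t)}$, $\kappa:=\lambda^{-1/2}$ and $S:=\sum_{j=0}^K(P^jg(0))_v$. Let $\hat x$ and $h$ be the maximum and the oscillation of $X(0)$ on $B_{K+1}(v)$, and let $M:=e^{\lambda\hat x}$. For $0\le t\le K+1$, the values of $X(t)$ on $B_{K+1-t}(v)$ lie in $[\hat x-h,\hat x]$.

By Lemma \ref{gap},
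\begin{equation}\label{sqrt}
g_w(0)\ge a\Big(\sqrt{F_u(0)}-\sqrt{F_w(0)}\Big)^2,\qquad u\in\Nb(w).
\end{equation}
The points where $X(0)$ is largest and smallest on $B_{K+1}(v)$ are joined by a path of at most $2K+2$ edges, each with an endpoint in $B_K(v)$. Along one of these edges $\sqrt{F(0)}$ changes by at least $\sqrt M(1-e^{-\lambda h/2})/(2K+2)$. Since $P^K(v,w)\ge a^K$ for $w\in B_K(v)$, we get
\begin{equation}\label{lower}
M(1\wedge\lambda h)^2\le C_KS.
\end{equation}
Let $\mathcal C$ be the event that some channel into $v$ is closed at time $K$. Outside $\mathcal C$ we have $\xi_v(K)=0$.

\smallskip
\emph{Step 1: small oscillation.} Suppose $h\le\kappa$, so that $h\le\kappa(1\wedge\lambda h)$. We have $\Pb(\mathcal C)\le\Delta Lh$ and $\xi_v(K)\le M(1\wedge\lambda h)$. Hence (\ref{lower}) gives
\begin{equation}\label{case1}
\E\xi_v(K)\le C_K\kappa S.
\end{equation}
In Steps 2--4 we suppose $h>\kappa$. Then $\lambda h\ge1$, and so $M\le C_KS$.

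\smallskip
\emph{Step 2: two negligible events.} Let $\mathcal A_1:=\{X_v(K+1)<\hat x-a^{K+1}\kappa\}$. On this event $\xi_v(K)\le F_v(K+1)\le M\exp(-a^{K+1}\sqrt\lambda)$.

Let $\mathcal A_2$ be the event that, for some $1\le t\le K$, some channel $(u,w)$ with $w\in B_K(v)$ is closed at time $t$ although $|X_u(t-1)-X_w(t-1)|\le\kappa$. This requires $U_{u,w}(t)>1-L\kappa$, so $\Pb(\mathcal A_2)\le C_K\kappa$. Therefore
\begin{equation}\label{case2}
\E[\xi_v(K)\one_{\mathcal A_1\cup\mathcal A_2}]\le C_K\big(\exp(-a^{K+1}\sqrt\lambda)+\kappa\big)S.
\end{equation}
It remains to treat $\mathcal H:=\mathcal C\setminus(\mathcal A_1\cup\mathcal A_2)$, which we may assume non-empty.

\smallskip
\emph{Step 3: on $\mathcal H$, the closed channels that matter have always been closed.} For $0\le t\le K+1$, call $(w,t)$ an \emph{ancestor} if $(A_K\cdots A_t)(v,w)>0$, the empty product being the identity. Such an entry is at least $a^{K+1}$. Since $X(K+1)=A_K\cdots A_tX(t)$ and $\mathcal A_1$ fails, every ancestor satisfies
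\begin{equation}\label{top}
\hat x-\kappa\le X_w(t)\le\hat x.
\end{equation}
The diagonal entries of the $A_s$ are positive. Thus, if $(w,t)$ is an ancestor, so is $(w,s)$ for all $s\le t$.

Let $(w,t+1)$ be an ancestor, and suppose that $(u,w)$ is open at a time $s<t$. Then $(u,s)$ and $(w,s)$ are both ancestors, and (\ref{top}) gives $|X_u(s)-X_w(s)|\le\kappa$. Since $\mathcal A_2$ fails, $(u,w)$ is open at time $s+1$, and by induction at time $t$. We have shown that, on $\mathcal H$,
\begin{equation}\label{old}
\begin{array}{c}
\text{if $(w,t+1)$ is an ancestor and $(u,w)$ is closed at time $t$,}\\
\text{then $(u,w)$ is closed at all times $0,\dots,t$.}
\end{array}
\end{equation}

Apply this to the ancestor $(v,K+1)$: on $\mathcal H$, some channel $(u,v)$ is closed at all times $1,\dots,K$. This has two consequences. First, $\mathcal H$ is contained in
\[
\mathcal D:=\{\text{for some $u\sim v$, $U_{u,v}(t)>q$ for all $1\le t\le K$}\},
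\]
and $\Pb(\mathcal D)\le\Delta(1-q)^K$. Second, $|X_u(0)-X_v(0)|>\kappa\ge1/\lambda$, because $\mathcal A_2$ fails. Lemma \ref{gap} then gives the deterministic bound $F_v(0)\le9g_v(0)/a$.

Let $Y$ be the walk with kernel $P$ started at $v$. By the Cauchy--Schwarz inequality and (\ref{sqrt}),
\[
F_{Y_j}(0)\le2F_v(0)+\frac{2j}a\sum_{i<j}g_{Y_i}(0).
\]
Taking expectations, we obtain
\begin{equation}\label{poinc}
(P^jF(0))_v\le CKS,\qquad0\le j\le K+1.
\end{equation}

\smallskip
\emph{Step 4: comparison with $P$.} Let $\ell:=\lfloor\sqrt K\rfloor$. Let $Z$ be the set of vertices $w$ having an incoming channel $(u,w)$ with $U_{u,w}(t)>q$ for all $1\le t\le\ell$. The events $\{w\in Z\}$, $w\ne v$, and $\mathcal D$ are mutually independent, and $\Pb(w\in Z)\le\Delta(1-q)^\ell$.

Jensen's inequality gives $F(t+1)\le A_tF(t)\le a^{-1}PF(t)$. Hence
\[
F_v(K+1)\le a^{-\ell}\big(A_K\cdots A_\ell\,P^\ell F(0)\big)_v .
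\]
Fix a realization in $\mathcal H$, and consider the chain started at $v$ with successive kernels $A_K,\dots,A_\ell$. It uses the row $A_t(w,\cdot)$ only if $(w,t+1)$ is an ancestor. By (\ref{old}), this row equals $P(w,\cdot)$ unless $w\in Z$. Lemma \ref{erase}, with $\Lambda:=(K+1)/a$, yields
\[
F_v(K+1)\one_{\mathcal H}\le a^{-\ell}\,\one_{\mathcal D}\sum_{j=0}^{K+1-\ell}\ \sum_{\gamma=(v,\gamma_1,\dots,\gamma_j)}P(\gamma)\,\Lambda^{z(\gamma)}\,(P^\ell F(0))_{\gamma_j}.
\]
Each path contains at most $K$ distinct vertices other than $v$. By independence, for large $K$,
\[
\E\big[\one_{\mathcal D}\Lambda^{z(\gamma)}\big]\le\Lambda\Delta(1-q)^K\big(1+\Lambda\Delta(1-q)^\ell\big)^K\le2\Lambda\Delta(1-q)^K.
\]
Summing over the paths and using (\ref{poinc}), we find
\begin{equation}\label{case3}
\E[\xi_v(K)\one_{\mathcal H}]\le CK^3a^{-\sqrt K}(1-q)^KS.
\end{equation}

\smallskip
Choose $K$ so large that the right side of (\ref{case3}) is at most $S/(8(K+1))$. Then choose $\lambda$ so large that the same holds for (\ref{case1}) and (\ref{case2}). This proves (\ref{keyineq}).
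\end{proof}

\subsection{Energy estimate}

Fix $K$ and $\lambda$ as in Proposition \ref{key}, and let $W_v(t)$ be the oscillation of $X(t)$ on $\Nb(v)$. Given $x\in[0,1]$, we use (\ref{gxi}) from now on with
\[
\varphi(y):=\cosh(\lambda(y-x))-1,\qquad\Phi(t):=\varphi(X(t)).
\]
Inequality (\ref{keyineq}) holds for this $\varphi$ too. Indeed, $1-X$ follows the same dynamics as $X$, and $\varphi+1$ is a positive combination of $e^{\lambda y}$ and $e^{\lambda(1-y)}$. Moreover $g$ is linear and $\xi$ is sublinear in $\varphi$, and neither changes when a constant is added to $\varphi$. Since $c\le\varphi''\le C$ on $[0,1]$,
\begin{equation}\label{equiv}
c(X(t)-x)^2\le\Phi(t)\le C(X(t)-x)^2,\qquad cW(t)^2\le g(t)\le CW(t)^2.
\end{equation}

Fix a vertex $o$, let $\rho:=2^{-1/K}$, and define the finitely supported measures
\[
\mu_k:=\sum_{j=0}^k\rho^jP^{k-j}(o,\cdot),\qquad k\ge0.
\]
Their total masses lie in $[1,C]$, and
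\begin{equation}\label{mu}
P^k(o,\cdot)\le\mu_k,\qquad\mu_kP\le\mu_{k+1},\qquad\rho\mu_k\le\mu_{k+1}.
\end{equation}
In particular $\mu_kP^j\le2\mu_{k+K}$ for $0\le j\le K$, and therefore
\begin{equation}\label{mug}
\mu_k[\bar g(t)]\le2\mu_{k+K}[g(t)].
\end{equation}

\begin{proposition}\label{energy}
For every deterministic initial state, $x\in[0,1]$ and $n\ge1$,
\[
\E(X_o(n)-x)^2+\sum_{t=0}^{n-1}\E\mu_{n-1-t}[W(t)^2]\le C\mu_n[(X(0)-x)^2].
\]
\end{proposition}

\begin{proof}
Apply $\mu_{n-1-t}$ to (\ref{step}) and sum over $t<n$. As $\Phi\ge0$ and $\mu_{n-1-t}P\le\mu_{n-t}$, the terms in $\Phi$ telescope.

For $t<K$, convexity gives $\xi(t)\le\Phi(t+1)\le a^{-K}P^{t+1}\Phi(0)$, so that $\mu_{n-1-t}[\xi(t)]\le a^{-K}\mu_n[\Phi(0)]$. We obtain the pathwise bound
\begin{equation}\label{path}
\Phi_o(n)+\sum_{t=0}^{n-1}\mu_{n-1-t}[g(t)]\le C\mu_n[\Phi(0)]+\sum_{t=0}^{n-1-K}\mu_{n-1-K-t}[\xi(t+K)].
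\end{equation}
By (\ref{keyineq}) and (\ref{mug}), the expectation of the last sum is at most half that of the sum on the left. The claim follows from (\ref{equiv}).
\end{proof}

We shall also compare $X$ itself with the linear evolution. Setting $\eta(t):=X(t+1)-PX(t)$, we have
\begin{equation}\label{duh}
X(t)=P^{t-s}X(s)+\sum_{j=s}^{t-1}P^{t-1-j}\eta(j),\qquad0\le s\le t.
\end{equation}
The variable $|\eta_v(t)|$ is at most $W_v(t)$, and vanishes unless a channel into $v$ is closed at time $t$. For $t\ge1$, $W_v(t)$ is $\Fl_{t-1}$-measurable, and a closure has conditional probability at most $\Delta LW_v(t-1)$. Hence
\begin{equation}\label{eta}
\E|\eta_v(t)|\le C\,\E\big[W_v(t)^2+W_v(t-1)^2\big],\qquad t\ge1.
\end{equation}
If all channels are initially open, then $\eta(0)=0$. If in addition $X(0)=\varepsilon f$, with $f$ deterministic and $0\le\varepsilon,f\le1$, then (\ref{duh}), (\ref{eta}), (\ref{mu}) and Proposition \ref{energy} with $x=0$ give
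\begin{equation}\label{small}
\E|X_o(t)-\varepsilon(P^tf)_o|\le C\varepsilon^2\qquad\text{for all $o\in V$ and $t\ge0$.}
\end{equation}

\section{Evolution from arbitrary beliefs}

\subsection{Emergence of consensus}

For $1\le n\le T$ consider the energy of the last $n$ steps before time $T$, as seen from $o$:
\[
D_T(n):=\sum_{k=0}^{n-1}\E\mu_k[W(T-1-k)^2].
\]
It is non-decreasing in $n$, and at most $C$ by Proposition \ref{energy}.

\begin{lemma}\label{hole}
There is $\theta\in(0,1)$, depending only on $\Delta,r_0,L,q$, such that for $1\le n<m\le T$,
\[
D_T(n)\le\theta D_T(m)+\E\mu_n[\,|H-H_o|\,],\qquad H:=P^{m-n-1}X(T-m+1).
\]
\end{lemma}

\begin{proof}
Condition on $\Fl_{T-n}$ and apply Proposition \ref{energy} from time $T-n$, with $x=H_o$. As all values lie in $[0,1]$,
\[
D_T(n)\le C\,\E\mu_n[\,|X(T-n)-H|\,]+C\,\E\mu_n[\,|H-H_o|\,].
\]
By (\ref{duh}), (\ref{mu}) and (\ref{eta}),
\[
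\E\mu_n[\,|X(T-n)-H|\,]\le\sum_{k=n}^{m-2}\E\mu_k[\,|\eta(T-1-k)|\,]\le C\big(D_T(m)-D_T(n)\big).
\]
Thus, for some constant $C_0$,
\[
(1+C_0)D_T(n)\le C_0D_T(m)+C_0\,\E\mu_n[\,|H-H_o|\,].
\]
Take $\theta:=C_0/(1+C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). We recall the standard proof that
\begin{equation}\label{tv}
\|P^k(u,\cdot)-P^k(o,\cdot)\|\to0\qquad\text{for all }u,o\in V.
\end{equation}
Write $P=aI+(1-a)P'$ with $P'$ stochastic. Then $\|P^{k+1}(w,\cdot)-P^k(w,\cdot)\|$ is at most the distance between the binomial laws with parameters $(k+1,1-a)$ and $(k,1-a)$, which tends to zero. So, for any functions $0\le f_k\le1$, every pointwise subsequential limit of $P^kf_k$ is harmonic, and hence constant. This gives (\ref{tv}).

Let $\bar D(n):=\limsup_{T\to\infty}\sup D_T(n)$, the supremum being over initial states. This bounded sequence increases to a limit $\bar D$. By Lemma \ref{hole},
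\[
\bar D(n)\le\theta\bar D+\sum_u\mu_n(u)\,\|P^{m-n-1}(u,\cdot)-P^{m-n-1}(o,\cdot)\|.
\]
Letting $m\to\infty$ and then $n\to\infty$ gives $\bar D\le\theta\bar D$, so $\bar D=0$. Since $D_T(1)=\E W_o(T-1)^2$, the vertex $o$ is arbitrary and $G$ is connected, (ii) follows. Clearly (ii) implies (iii) and (iv).

Now suppose that (i) fails. Choose a harmonic function $0\le f\le1$ and vertices with $f_u>f_v$. Start from $X(0)=\varepsilon f$ with all channels open. By (\ref{small}), for small $\varepsilon$ and all $t$,
\[
\E[X_u(t)-X_v(t)]\ge\varepsilon(f_u-f_v)-C\varepsilon^2>0.
\]
Hence (iii) fails. If $p$ is continuous, the chain is Feller on a compact product space. Any weak limit point of the time averages of its laws is then stationary and satisfies the same inequality. Hence (iv) fails too.
\end{proof}

\begin{remark}\label{example}
\emph{Theorem \ref{main} is false without Assumption \ref{lip}. Take $G=\Z$ and $p=1/2$ on $(0,1]$. Going away from the origin in either direction, give the edges the symmetric weights $\frac14,\frac12,\frac34$, repeated periodically. Then $P$ is recurrent, so (i) holds.}

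\emph{All off-diagonal entries of $A_t$ are less than $1/2$, so strictly increasing beliefs remain strictly increasing. The channels at times $t\ge1$ are then independent fair coins, and $\E X(t+1)=Q\,\E X(t)$ with $Q:=\E A_1$. If $r_-$ and $r_+$ are the weights to the left and right of $v$, then}
\[
\frac{Q(v,v+1)}{Q(v,v-1)}=\frac{r_+/(1+r_+)}{r_-/(1+r_-)}\cdot\frac{2+2r_++r_-}{2+2r_-+r_+}.
\]
\emph{The product over a period on the positive half-line is $\frac{13}{12}\cdot\frac{16}{15}\cdot\frac{13}{15}=\frac{676}{675}>1$. By symmetry, the increments of a non-constant solution of $Qf=f$ decay geometrically in both directions. So there is a strictly increasing solution with values in $[0,1]$. Starting from $X(0)=f$ with all channels closed, we get $\E X(t)=f$ for all $t$, and (iii) fails.}
\end{remark}

\subsection{Rate of convergence for the finite system}

\begin{proof}[Proof of Theorem \ref{finite}]
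Fix the initial state and let $\mathcal W(t):=\max_{u,v}\E|X_u(t)-X_v(t)|$. Put $\nu:=k\tau+1$, where the integer $k\ge1$ will be chosen below. By submultiplicativity, any two rows of $P^{\nu-1}$ are within distance $2^{-k}$. Coupling them optimally gives
\begin{equation}\label{couple}
\E\big|(P^{\nu-1}X(s))_u-(P^{\nu-1}X(s))_v\big|\le2^{-k}\mathcal W(s).
\end{equation}
For $T\ge\nu$, (\ref{duh}) and (\ref{eta}) therefore yield
\[
\mathcal W(T)\le2^{-k}\mathcal W(T-\nu+1)+C\max_oD_T(\nu).
\]
Let $I:=\lfloor T/\nu\rfloor$. Apply Lemma \ref{hole} and (\ref{couple}) with $(n,m)=(i\nu,(i+1)\nu)$, for $1\le i<I$. This gives
\[
\mathcal W(T)\le C\theta^I+C2^{-k}\sum_{i=1}^I\theta^i\,\mathcal W(T-i\nu+1).
\]
Since also $\mathcal W\le1$, the number $J:=\max_{t\le T}\theta^{-t/(2\nu)}\mathcal W(t)$ satisfies
\[
J\le C+C2^{-k}J\sum_{i\ge1}\theta^{i/2}.
\]
For a large constant $k$ this implies $J\le C$, that is, $\mathcal W(t)\le Ce^{-ct/\tau}$.

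The largest belief is non-increasing in time and the smallest is non-decreasing. Their difference tends to zero in mean, so all beliefs converge almost surely to a common $X^\infty$. Apply Proposition \ref{energy} from time $t$ with $x=X_o(t)$, and let $n\to\infty$. This gives $\E(X^\infty-X_o(t))^2\le C\mathcal W(t)$, which proves the upper bound.

If $t<\tau$, there are $u,v$ and $0\le f\le1$ with $(P^tf)_u-(P^tf)_v>1/2$. For the initial state in (\ref{small}) we get $\mathcal W(t)\ge\varepsilon/2-C\varepsilon^2$, which is a positive constant for a suitable $\varepsilon$. Finally, $\max_v\E|X_v(t)-X^\infty|\ge\mathcal W(t)/2$.
\end{proof}

\section{Evolution from random beliefs}

We assume the hypotheses of Theorem \ref{random}, and first collect two facts on the linear evolution.

\begin{lemma}\label{linear}
We have $\max_v\mu_k(v)\le C(k+1)^{-1/4}$. Moreover, for every $s\ge0$ and every bounded measurable $\psi$,
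\[
\big(P^k\psi(X(s))\big)_o\to\E\psi(X_o(s))\qquad\text{almost surely as }k\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\pi_k:=P^k(o,\cdot)$. By invariance $P$ is doubly stochastic, so $\pi_{k+1}(v)$ is an average of $\pi_k$ over $\Nb(v)$ with weights at least $a$. Hence
\[
\|\pi_k\|_2^2-\|\pi_{k+1}\|_2^2\ge a^2\sum_{\{u,v\}\in E}(\pi_k(u)-\pi_k(v))^2.
\]
We bound the last sum as in \cite[Lemma 2.1]{EPP2}. From a point where $\pi_k$ takes its maximum $M\ge\|\pi_k\|_2^2$, a path of length at most $2/M$ leads to a value at most $M/2$. By the Cauchy--Schwarz inequality the sum is at least $M^3/8\ge\|\pi_k\|_2^6/8$. It follows that $\|\pi_k\|_2^2\le C(k+1)^{-1/2}$, and this gives the bound on $\mu_k$.

In case (a), $X_v(s)$ depends only on independent variables attached to $B_s(v)$. So $V$ splits into finitely many classes within which the $X_v(s)$ are independent. Hoeffding's inequality in each class, the bound on $\|\pi_k\|_2$ and the Borel--Cantelli lemma give the convergence.

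In case (b), the group acts ergodically on the pair formed by the initial state and $U$, because the second factor is a Bernoulli shift. The kernel $P$ induces a self-adjoint Markov operator $\mathbf P$ on the corresponding $L^2$ space. Its spectrum lies in $[2a-1,1]$ and its fixed points are the constants, so $\mathbf P^kY\to\E Y$ in $L^2$. Stein's theorem \cite{St} states that the powers of a positive semidefinite self-adjoint operator that contracts $L^1$ and $L^\infty$ converge almost everywhere on each function of $L^2$. Apply it to $\mathbf P^2$, with the functions $Y=\psi(X_o(s))$ and $\mathbf PY$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
\emph{Convergence in mean.} By invariance, the expectations of the local quantities below do not depend on the vertex. Average Proposition \ref{energy} over the initial state, with $x=\E X_o(0)$. Together with (\ref{eta}), this gives
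\begin{equation}\label{summable}
\sum_{t\ge0}\E W_o(t)^2+\sum_{t\ge1}\E|\eta_o(t)|\le C\operatorname{Var}X_o(0).
\end{equation}
Since $\E X_o(t+1)-\E X_o(t)=\E\eta_o(t)$, the limit $x^*:=\lim_t\E X_o(t)$ exists. It satisfies the stated bound when $\eta(0)=0$. By (\ref{duh}) and Lemma \ref{linear},
\[
\limsup_{t\to\infty}\E|X_o(t)-\E X_o(s)|\le\sum_{j\ge s}\E|\eta_o(j)|.
\]
Letting $s\to\infty$ shows that $X_o(t)\to x^*$ in $L^1$, hence in $L^2$.

\smallskip
\emph{Almost sure convergence.} Take $x=x^*$ in the definition of $\varphi$, and put $\zeta(t):=\xi(t+K)-\frac12\bar g(t)$. Fix $s$. By (\ref{path}), started at time $s$, and by (\ref{mug}),
\begin{equation}\label{as}
\Phi_o(T)\le C\mu_{T-s}[\Phi(s)]+\sum_{t=s}^{T-1-K}\mu_{T-1-K-t}[\zeta(t)].
\end{equation}
We claim that the last sum has a non-positive upper limit, almost surely, as $T\to\infty$.

We have $|\zeta_v(t)|\le C$ and, by (\ref{keyineq}),
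\[
\E[\zeta_v(t)\,|\,\Fl_t]\le-\tfrac14\bar g_v(t),\qquad\E[\,|\zeta_v(t)|\ |\,\Fl_t]\le\bar g_v(t).
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, we find a constant $\beta_*>0$ such that $\E[e^{\beta\zeta_v(t)}|\Fl_t]\le1$ for $0\le\beta\le\beta_*$. Given $\Fl_t$, the variable $\zeta_v(t)$ depends only on the $U_{u,w}(j)$ with $t<j\le t+K$ and $w\in B_K(v)$.

Split the pairs $(t,v)$ into finitely many classes such that, within a class, the times are congruent modulo $K$ and distinct vertices are at distance greater than $2K$. It suffices to prove the claim for the terms from one class. Let $S_{T,j}$ be the sum of those terms $\mu_{T-1-K-t}(v)\zeta_v(t)$ for which $2^j\le T-K-t<2^{j+1}$.

By Lemma \ref{linear}, the coefficients in $S_{T,j}$ are at most $C2^{-j/4}$. Conditional independence at each time, and successive conditioning, give $\E e^{\beta_jS_{T,j}}\le1$ with $\beta_j:=c2^{j/4}$. For the non-negative function $\chi(y):=e^y-1-y$ it follows that
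\[
\E\chi(\beta_jS_{T,j})\le\beta_j\E|S_{T,j}|.
\]
By (\ref{equiv}) and (\ref{summable}), $\sum_T\E|S_{T,j}|\le C2^j$. Thus, for every $\varepsilon>0$, Markov's inequality gives
\[
\sum_{j\ge0}\sum_T\Pb\{S_{T,j}>\varepsilon2^{-j/8}\}\le\sum_{j\ge0}\frac{C2^{5j/4}}{\chi(c\varepsilon2^{j/8})}<\infty.
\]
By the Borel--Cantelli lemma, $\sum_jS_{T,j}\le C\varepsilon$ for all large $T$. This proves the claim.

Now (\ref{as}) and Lemma \ref{linear} give $\limsup_T\Phi_o(T)\le C\,\E\Phi_o(s)$ almost surely. The right side tends to zero as $s\to\infty$. Hence $X_o(T)\to x^*$ almost surely.

\smallskip
\emph{Tori.} Let $X^N$ be the process on $(\Z/N\Z)^d$ and $X^{N,\infty}$ its consensus value. Proposition \ref{energy}, applied on the torus from time $s$, gives
\[
\E(X^{N,\infty}-x^*)^2\le C\,\E(X^N_o(s)-x^*)^2.
\]
For $N>2s+3$ the variables $X^N_o(s)$ and $X_o(s)$ have the same law. Let $N\to\infty$ and then $s\to\infty$.
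\end{proof}

\section{Evolution under bounded confidence}

We now assume the hypotheses of Theorem \ref{bounded}. Channels may stay closed for ever, so the comparison with $P$ is lost. Instead we give each agent a mass that counts its neighbours of nearly equal belief, and we show that the changes of these masses cost less than the dynamics dissipates.

Write $\langle f\rangle:=|V|^{-1}\sum_v\E f_v$ in case (a), and $\langle f\rangle:=\E f_o$ in case (b). In both cases
\begin{equation}\label{mtp}
\Big\langle\sum_{u\sim v}f_{u,v}\Big\rangle=\Big\langle\sum_{u\sim v}f_{v,u}\Big\rangle
\end{equation}
for bounded random fields $f$ on the channels, provided in case (b) that their law is invariant.

Let $0<\sigma\le1/(2\Delta L)$ and $\lambda\ge1$ be parameters, and put $\delta:=a^2\sigma/40$. In this section $c,C$ depend only on $\Delta,r_0,L$. The symbol $o(1)$ denotes a deterministic quantity, depending only on these and on $\sigma,\lambda$, that tends to zero as $\lambda\to\infty$ with $\sigma$ fixed. We always take $\lambda\ge1/\delta$.

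Let $F(t):=e^{\lambda X(t)}$. Let $h_v(t)$ be the oscillation of $X(t)$ on the set of agents heard by $v$ at time $t$, and define the dissipation
\[
d_v(t):=(1\wedge\lambda h_v(t))^2\max\{F_u(t):\omega_{u,v}(t)=1\}.
\]
Then $|X_v(t+1)-X_v(t)|\le h_v(t)$, and the first bound of Lemma \ref{gap} gives
\begin{align}
F_v(t+1)&\le e^{-a\lambda y}d_v(t)\qquad\text{if }h_v(t)\ge y\ge1/\lambda,\label{jump}\\
F_v(t+1)(\lambda h_v(t))^2&\le Cd_v(t).\label{move}
\end{align}
Call $u\in\Nb(v)$ \emph{near} $v$ at time $t$ if $|X_u(t)-X_v(t)|\le\delta$, and \emph{far} otherwise. Set
\[
m_v(t):=\sum_{u\text{ near }v}r_{u,v},\qquad b_v(t):=\sum_{u\text{ near }v}r_{u,v}F_u(t),\qquad\Psi(t):=\langle m(t)F(t)\rangle.
\]
By (\ref{mtp}) and the symmetry of the weights, $\Psi(t)=\langle b(t)\rangle$.

\begin{proposition}\label{lyap}
There are $\sigma$, $\lambda$ and $c_0>0$, depending only on $\Delta,r_0,L$, such that
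\[
\Psi(t+1)-\Psi(t)\le-2c_0\langle d(t)\rangle+c_0\langle d(t-1)\rangle,\qquad t\ge1.
\]
\end{proposition}

\begin{proof}
Fix $t$ and $v$. We write $b$ for $b_v(t)$, and $F'$ for $F_v(t+1)$. On the set of agents near $v$ at time $t$, let $M_*$ be the maximum of $F(t)$ and $h_*\le2\delta$ the oscillation of $X(t)$. Put $d_*:=M_*(1\wedge\lambda h_*)^2$. These quantities and $b$ are $\Fl_{t-1}$-measurable, and $M_*\le Cb$.

Let $\mathcal B$ be the event that $v$ hears a far agent at time $t$. Let $\mathcal M$ be the event that it fails to hear some near agent. Then $m_v(t+1)F'-b=T_1+T_2+T_3$, where
\begin{gather*}
T_1:=\one_{\mathcal B}\big(m_v(t+1)F'-b\big),\qquad T_2:=\one_{\mathcal B^c}\big(m_v(t)F'-b\big),\\
T_3:=\one_{\mathcal B^c}\big(m_v(t+1)-m_v(t)\big)F'.
\end{gather*}

\emph{The term $T_1$.} On $\mathcal B$ we have $h_v(t)>\delta$, so (\ref{jump}) gives $T_1\le-\one_{\mathcal B}b+o(1)d_v(t)$. Moreover,
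\[
\one_{\mathcal B}d_v(t)\le\one_{\mathcal B}M_*+\sum_{u\text{ far}}\omega_{u,v}(t)F_u(t).
\]
The beliefs $X(t)$ are $\Fl_{t-1}$-measurable, and $\omega_{u,v}(t)$ and $\omega_{v,u}(t)$ have the same law given $\Fl_{t-1}$. By (\ref{mtp}), the last sum therefore has the same mean $\langle\cdot\rangle$ as $\sum_{u\text{ far}}\omega_{u,v}(t)F_v(t)$, which is at most $\Delta\one_{\mathcal B}b$. Hence $\langle\one_{\mathcal B}d(t)\rangle\le C\langle\one_{\mathcal B}b\rangle$, and
\begin{equation}\label{T1}
\langle T_1\rangle\le-\tfrac12\langle\one_{\mathcal B}b\rangle-c\langle\one_{\mathcal B}d(t)\rangle+o(1)\langle d(t)\rangle.
\end{equation}

\emph{The term $T_2$.} On $\mathcal B^c\cap\mathcal M^c$, agent $v$ hears exactly the near agents, and Lemma \ref{gap} gives $T_2\le-cd_v(t)$. On $\mathcal B^c\cap\mathcal M$, both $T_2$ and $d_v(t)$ are at most $CM_*(1\wedge\lambda h_*)$. Therefore
\[
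\langle T_2\rangle\le-c\langle\one_{\mathcal B^c}d(t)\rangle+C\langle\Theta\rangle,\qquad\Theta:=M_*(1\wedge\lambda h_*)\,\Pb(\mathcal M\,|\,\Fl_{t-1}).
\]
Among the agents $u$ near $v$ at time $t$, let $y$ be the largest value of $|X_u(t-1)-X_v(t-1)|$, and let $w$ maximize $h_u(t-1)$. Then
\[
\Pb(\mathcal M\,|\,\Fl_{t-1})\le\Delta Ly,\qquad y\le h_*+2h_w(t-1).
\]
If $y>\sigma$, then $h_w(t-1)\ge\sigma/3$. By (\ref{jump}),
\[
\Theta\le M_*\le e^{2\lambda\delta}F_w(t)\le e^{\lambda(2\delta-a\sigma/3)}d_w(t-1)=o(1)d_w(t-1).
\]
Suppose instead that $y\le\sigma$. Then $\mathcal M^c$ has conditional probability at least $1/2$, and $d_v(t)\ge d_*$ on $\mathcal M^c$. So $d_*\le2\E[d_v(t)|\Fl_{t-1}]$. If $\lambda h_*\ge1$, then $\Theta\le C\sigma d_*$. If $\lambda h_*<1$, then $M_*\le eF_w(t)$, and (\ref{move}) gives
\[
\Theta\le\frac C\lambda M_*\Big((\lambda h_*)^2+(\lambda h_w(t-1))^2\Big)\le\frac C\lambda\big(d_*+d_w(t-1)\big).
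\]
We bound $d_w(t-1)$ by the sum of $d(t-1)$ over $\Nb(v)$ and use (\ref{mtp}). This gives
\begin{equation}\label{T2}
\langle T_2\rangle\le-c\langle\one_{\mathcal B^c}d(t)\rangle+(C\sigma+o(1))\langle d(t)+d(t-1)\rangle.
\end{equation}

\emph{The term $T_3$.} It is at most the sum of $\one_{\mathcal B^c}F'$ over the neighbours $u$ that are far at time $t$ and near at time $t+1$. We distinguish two cases for a neighbour $u$ that is far at time $t$.

Suppose first that $|X_u(t-1)-X_v(t-1)|\le\sigma$. This case is determined by $\Fl_{t-1}$, and in it
\[
\Pb(\mathcal B^c|\Fl_{t-1})\le L\sigma\le2L\sigma\,\Pb(\mathcal B|\Fl_{t-1}).
\]
Since $F'\le M_*\le Cb$ on $\mathcal B^c$, such neighbours contribute at most $C\sigma\langle\one_{\mathcal B}b\rangle$.

Suppose next that $|X_u(t-1)-X_v(t-1)|>\sigma$ and that $u$ is near at time $t+1$. Then some $w\in\{u,v\}$ satisfies $h_w(t-1)+h_w(t)\ge(\sigma-\delta)/2$, and $F'\le e^{\lambda\delta}F_w(t+1)$. If $h_w(t)\ge a\sigma/10$, then (\ref{jump}) gives
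\[
F'\le e^{\lambda(\delta-a^2\sigma/10)}d_w(t)=o(1)d_w(t).
\]
If not, then $h_w(t-1)\ge\sigma/3$, and (\ref{jump}) gives
\[
F'\le e^{\lambda(\delta+a\sigma/10)}F_w(t)\le e^{\lambda(\delta-a\sigma/5)}d_w(t-1)=o(1)d_w(t-1).
\]
Altogether,
\begin{equation}\label{T3}
\langle T_3\rangle\le C\sigma\langle\one_{\mathcal B}b\rangle+o(1)\langle d(t)+d(t-1)\rangle.
\end{equation}

Add (\ref{T1}), (\ref{T2}) and (\ref{T3}). The claim follows by choosing first $\sigma$ small and then $\lambda$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Fix $\sigma$ and $\lambda$ as in Proposition \ref{lyap}. We have $0\le\Psi\le(\Delta+1)e^\lambda$ and $h_v(t)^2\le d_v(t)\le e^\lambda$. Summing the inequality of the proposition over $t$ gives
\[
\sum_{t\ge0}\langle h(t)^2\rangle\le\sum_{t\ge0}\langle d(t)\rangle\le C.
\]
Since $\mathcal E_v\le\Delta\sum_th_v(t)^2$, this proves (a) and (b).

Fix $u\sim v$ and put $y_t:=|X_u(t)-X_v(t)|$. Almost surely $h_u(t)$ and $h_v(t)$ tend to zero, so $y_t-y_{t-1}\to0$. In particular the limit points of $(y_t)$ form an interval. Conditioning on $\Fl_{t-1}$ shows that
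\[
\E\sum_{t\ge1}p(y_{t-1})y_t^2\le\E\mathcal E_v<\infty.
\]
Hence $p(y_{t-1})y_t^2\to0$ almost surely. As $p$ is non-increasing and positive on $[0,R)$, no limit point of $(y_t)$ lies in $(0,R)$. Therefore either $y_t\to0$ or $\liminf_ty_t\ge R$. We have $R>0$ by Assumption \ref{lip}. In the second case, the finiteness of $\mathcal E_u$ and $\mathcal E_v$ thus shows that both channels are open only finitely often.
\end{proof}

\end{document}
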